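# PARAMETER-INDEPENDENT GALERKIN SPACES OF OPTIMAL DIMENSION FOR MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH ARBITRARY BOUNDARY PORTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Neumann boundary optimal control of the Poisson equation in a bounded Lipschitz domain of $\mathbb R^n$, $n\ge2$. Heat is exchanged through $m$ arbitrary measurable portions of the boundary, of positive total measure, with independent coefficients $\alpha_1,\dots,\alpha_m\in[1,\infty]$. The value $\infty$ is the Dirichlet condition.

We construct one Galerkin space, independent of these coefficients and of the data, which approximates the optimal states with order $h$ in $H^1$ and the optimal costs with order $h^2$, uniformly in the coefficients. Its dimension is $O(h^{-n})$ if $n\ge3$ and $O(h^{-2}|\log h|^{2m-2})$ if $n=2$. This gives a commutative diagram with uniform error estimates and no regularity hypothesis. If the boundary contains a flat piece, both dimensions are optimal in the worst case over the portions, while bases with supports of diameter at most $h$ need at least $ch^{-n-1}$ elements.

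The main step is the bound $C_mN^{-1/2}(\log N)^{m-1}$ for the Kolmogorov widths of the solutions with one positive source of unit energy. It holds for every coercive symmetric Dirichlet form perturbed by a sum of $m$ monotone families of nonnegative, possibly infinite, coefficients.

## I. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$, and let $\Gamma_2\subset\Gamma$ be measurable. We write $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $Q=L^2(\Gamma_2)$. For a measurable heat transfer coefficient $\alpha:\Gamma\to[0,\infty]$ we put, with $\infty\cdot0=0$,

$$a_\alpha(u,v)=\int_\Omega\nabla u\cdot\nabla v+\int_\Gamma\alpha uv,\qquad V_\alpha=\{v\in V: a_\alpha(v,v)<\infty\}.$$

For the control problem we suppose that, for some $\lambda>0$,

$$\lambda\|v\|_V^2\le a_\alpha(v,v),\qquad\forall v\in V_\alpha. \tag{1}$$

Let $g,z_d\in H$, $b\in\mathbb R$ and $M>0$ be given, and let $X$ be a closed subspace of $V$. A heat flux $q\in Q$ determines a state $u\in b+X\cap V_\alpha$ and an adjoint state $p\in X\cap V_\alpha$ by

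$$a_\alpha(u-b,v)=(g,v)_H-(q,v)_Q,\qquad a_\alpha(p,v)=(u-z_d,v)_H,\qquad\forall v\in X\cap V_\alpha. \tag{2}$$

The optimal control problem is

$$\min_{q\in Q}\ \frac12\|u-z_d\|_H^2+\frac M2\|q\|_Q^2. \tag{3}$$

Its unique solution is characterized by $q=p|_{\Gamma_2}/M$. For $X=V$ we call it $(P_\alpha)$, and we denote the optimal control, state, adjoint state and cost by $q_\alpha,u_\alpha,p_\alpha,J_\alpha$. For a finite-dimensional space $X=X_h$ we call it $(P_{h\alpha})$ and write $q_{h\alpha},u_{h\alpha},p_{h\alpha},J_{h\alpha}$.

The basic example is

$$\alpha=\sum_{i=1}^m\alpha_i\mathbf 1_{\Gamma_{1,i}},\qquad\alpha_i\in[1,\infty], \tag{4}$$

where the measurable sets $\Gamma_{1,i}$ partition $\Gamma_1=\Gamma\setminus\Gamma_2$ and $\operatorname{meas}(\Gamma_1)>0$. Then (1) holds with $\lambda$ depending only on $\Omega$ and on a lower bound for $\operatorname{meas}(\Gamma_1)$. When all $\alpha_i=\infty$ we obtain the mixed Dirichlet–Neumann problems $(P)$ and $(P_h)$.

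For $m=1$, the limit $(P_\alpha)\to(P)$ was established in [10]. Tarzia [18] took Lagrange elements for $X_h$ and showed that the limits $h\to0$ and $\alpha\to\infty$ commute, assuming that the states belong to $H^r(\Omega)$ with $1<r\le2$. For large $M$ he obtained errors $O(h^{r-1})$ for each $\alpha$. Simultaneous limits for related problems are treated in [19, 4]. For regular planar configurations the singular limit $\alpha\to\infty$ is described in [9]. For a general portion $\Gamma_1$, however, the diagram with Lagrange elements need not commute (Remark 2).

Our goal is to decide whether some discretization, fixed before $\alpha$ is known, makes the diagram commute at a uniform rate, and to find how many unknowns it needs.

We work with a class of families larger than (4). A *chain* is a set of measurable functions with values in $[0,\infty]$, any two of which are comparable almost everywhere. An *$m$-chain family* is a set

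$$\mathcal A=\{\gamma^1+\dots+\gamma^m:\ \gamma^i\in\mathcal C_i\},$$

where the $\mathcal C_i$ are chains. This also covers Dirichlet conditions on a union of $m$ sets, each of which grows with its own parameter. We define

$$\Phi(h)=h^{-n}\quad(n\ge3),\qquad\Phi(h)=h^{-2}\log^{2m-2}(2+1/h)\quad(n=2).$$

The main result is the following.

*For every $m$-chain family $\mathcal A$ on $\Gamma$ and every $0<h<1$ there is a space $X_h\subset V$, depending only on $\Omega,\Gamma_2,\mathcal A,h$, with $\dim X_h\le C(\Omega,m)\Phi(h)$, such that for all $\alpha\in\mathcal A$ satisfying (1) and all data,*

$$\begin{aligned}
\|u_{h\alpha}-u_\alpha\|_V+\|p_{h\alpha}-p_\alpha\|_V&\le Cdh, &\qquad \|q_{h\alpha}-q_\alpha\|_Q&\le Cdh^{3/2},\\
\|u_{h\alpha}-u_\alpha\|_H+\|p_{h\alpha}-p_\alpha\|_H&\le Cdh^2, & |J_{h\alpha}-J_\alpha|&\le Cd^2h^2,
\end{aligned} \tag{5}$$

*where $d=\|g\|_H+\|z_d-b\|_H$ and $C=C(\Omega,\lambda,M)$. For the family (4) the diagram*

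$$\begin{array}{ccc}
(P_\alpha)&\xrightarrow{\ \alpha\to\infty\ }&(P)\\[2pt]
{\scriptstyle h\to0}\,\big\uparrow&&\big\uparrow\,{\scriptstyle h\to0}\\[2pt]
(P_{h\alpha})&\xrightarrow{\ \alpha\to\infty\ }&(P_h)
\end{array}$$

*commutes, and the two limits may be taken simultaneously. If $\Gamma$ contains a flat piece, the order $\Phi(h)$ is optimal in the worst case over the portions in (4).*

A single smooth problem with sources in $H$ already needs $ch^{-n}$ unknowns. Thus, if $n\ge3$ or $m=1$, the whole family needs the same order of unknowns as one of its members. In the plane, each further parameter costs exactly the factor $|\log h|^2$. The spaces $X_h$ are built from exact solutions of auxiliary problems, and we make no claim about the cost of computing them.

The closest earlier results belong to the theory of reduced bases. For one source and a bounded parameter range, the widths decay exponentially in a power of $N$ [14, 2], with constants that degenerate as the range grows. Unbounded diffusion parameters are treated in [8], where the rates require a geometric condition on the partition. The order $N^{-1/2}$ is known as a barrier for transport problems [16]. The multiscale spaces of [1, 13] need no regularity, but they are adapted to one operator. Here the parameters are unbounded, the portions are arbitrary, and the data range over an infinite-dimensional ball.

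The paper is organized as follows. Section II treats one positive source. Section III constructs $X_h$ by a recursion over scales. Sections IV and V study the limits $h\to0$ and $\alpha\to\infty$. Section VI proves the lower bounds.

## II. Approximation of the States Generated by One Positive Source

Only the weak maximum principle is needed in this section, so we work abstractly. Let $(Z,\mu)$ be a $\sigma$-finite measure space. Let $\mathcal V$ be a vector sublattice of $L^2(\mu)$ which is a Hilbert space for a scalar product $\mathfrak a$, is continuously embedded in $L^2(\mu)$, and satisfies

$$\mathfrak a(v^+,v^-)\le0,\qquad\forall v\in\mathcal V. \tag{6}$$

Every coercive symmetric Dirichlet form has these properties. In our application $\mathcal V=V$, $Z=\overline\Omega$, and $\mu$ is the sum of the volume and surface measures.

For measurable $\alpha:Z\to[0,\infty]$ let $\mathfrak a_\alpha(u,v)=\mathfrak a(u,v)+\int\alpha uv\,d\mu$ and $\|v\|_\alpha^2=\mathfrak a_\alpha(v,v)$. Fix $\ell\in\mathcal V'$ which is *positive*, that is, $\ell(v)\ge0$ for $v\ge0$. Let $u(\alpha)$ be the minimizer of $I_\alpha(v)=\|v\|_\alpha^2-2\ell(v)$, and put

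$$E(\alpha)=\ell(u(\alpha))=\|u(\alpha)\|_\alpha^2\le\|\ell\|_{\mathcal V'}^2.$$

**Lemma 1**

*(i) If $\alpha\le\beta$, then $\|u(\alpha)-u(\beta)\|_\alpha^2\le E(\alpha)-E(\beta)$.*

*(ii) If $\alpha_l\uparrow\alpha$ almost everywhere, then $u(\alpha_l)\to u(\alpha)$ in $\mathcal V$.*

*(iii) If $\alpha$ is bounded and $\mathfrak a_\alpha(z,v)\ge0$ for all $v\ge0$, then $z\ge0$.*

**Proof.** The left side in (i) equals $E(\alpha)-2E(\beta)+\|u(\beta)\|_\alpha^2$, and the last term is at most $E(\beta)$.

In (ii), the sequence is Cauchy by (i). By Fatou's lemma its limit $u$ satisfies $I_\alpha(u)\le\liminf I_{\alpha_l}(u(\alpha_l))\le I_\alpha(u(\alpha))$, so $u=u(\alpha)$.

For (iii), take $v=z^-$ and use (6). □

We order the grid $G=\{0,\dots,P\}^m$ coordinatewise and write $O_k=\{j\in G:j\ge k\}$. A set $U\subset G$ is an *upper set* if $j\in U$ implies $O_j\subset U$.

The first part of the next lemma is a version of Choquet's alternation property of capacities [6]. The second part reduces approximation in energy to the approximation of sets in measure.

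**Lemma 2** *Let $0\le\gamma^i_0\le\dots\le\gamma^i_P\le\infty$, $1\le i\le m$, be measurable functions. For $k\in G$ put $\alpha_k=\sum_i\gamma^i_{k_i}$ and $u_k=u(\alpha_k)$.*

*(i) There are nonnegative $z_j\in\mathcal V$, $j\in G$, with $u_k=\sum_{j\in O_k}z_j$ for all $k$. Hence $\nu(\{j\})=\ell(z_j)$ defines a nonnegative measure on $G$ with $\nu(O_k)=E(\alpha_k)$.*

*(ii) For every upper set $U\subset O_k$,*

$$\Big\|u_k-\sum_{j\in U}z_j\Big\|_{\alpha_k}^2\le\nu(O_k\setminus U). \tag{7}$$

**Proof.** Suppose first that all $\gamma^i_r$ are bounded. Put $u_k=0$ for $k\in\mathbb N_0^m\setminus G$, and $\gamma^i_r=\gamma^i_P$ for $r>P$. With $(D_if)_k=f_k-f_{k+e_i}$, define

$$z=D_1\cdots D_mu,\qquad y^i=\Big(\prod_{l\ne i}D_l\Big)u.$$

Telescoping gives $u_k=\sum_{j\in O_k}z_j$ and $y^i_j=\sum_{r\ge0}z_{j+re_i}$. We apply $D_1\cdots D_m$ to the equations $\mathfrak a_{\alpha_k}(u_k,v)=\mathbf 1_G(k)\ell(v)$. With $j^*=(P,\dots,P)$ we obtain, for $j\in G$,

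$$\mathfrak a(z_j,v)+\sum_i\int\big(\gamma^i_{j_i}y^i_j-\gamma^i_{j_i+1}y^i_{j+e_i}\big)v\,d\mu=\delta_{jj^*}\ell(v). \tag{8}$$

Since $y^i_j=z_j+y^i_{j+e_i}$, this is the same as

$$\mathfrak a_{\alpha_j}(z_j,v)=\delta_{jj^*}\ell(v)+\sum_i\int(\gamma^i_{j_i+1}-\gamma^i_{j_i})\,y^i_{j+e_i}v\,d\mu.$$

Downward induction on $j_1+\dots+j_m$ and Lemma 1(iii) give $z_j\ge0$.

If $U$ is empty, (7) is an equality. Otherwise $j^*\in U$. Let $w=\sum_{j\in U}z_j$, and sum (8) over $j\in U$. A grid line in direction $e_i$ that meets $U$ does so in a final segment. If $j$ is the first point of this segment, then the $i$-th terms of (8) along it telescope to $\gamma^i_{j_i}y^i_j$. Here $y^i_j\ge0$ is the sum of $z$ over the segment, and $j_i\ge k_i$. Therefore

$$\mathfrak a_{\alpha_k}(w,v)\le\ell(v),\qquad\forall v\ge0.$$

Taking $v=w$ gives $\|w\|_{\alpha_k}^2\le\ell(w)$, and so

$$\|u_k-w\|_{\alpha_k}^2=\ell(u_k)-2\ell(w)+\|w\|_{\alpha_k}^2\le\ell(u_k-w)=\nu(O_k\setminus U).$$

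In the general case replace $\gamma^i_r$ by $\min(\gamma^i_r,R)$ and let $R\to\infty$. By Lemma 1(ii) all $u_k$ and $z_j$ converge in $\mathcal V$. Fatou's lemma preserves (7). □

We now need a small linear space containing a good inner approximation of every $O_k$ by an upper set. We combine the dyadic decomposition used in range searching [3] with random sampling, as in the theory of $\varepsilon$-nets [12].

**Lemma 3** *Let $m\ge2$, $G=\{0,\dots,2^L-1\}^m$ with $L\ge1$, and $T=(L+1)^{m-1}$. Let $\nu$ be a nonnegative measure on $G$ of mass at most one, and let $r\ge1$ be an integer. There is a space $\mathcal F$ of functions on $G$, with $\dim\mathcal F\le rT$, such that every $O_k$ contains an upper set $U$ satisfying*

$$\mathbf 1_U\in\mathcal F,\qquad\nu(O_k\setminus U)\le(2m+3)T/r.$$

**Proof.** We may suppose that $\nu$ is a probability measure. Draw $r$ independent points with law $\nu$.

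Let $I_e(a)$ be the dyadic interval of $2^e$ integers that contains $a$. Let $I_e(a)^+$ be its upper half, with $I_0(a)^+=\{a\}$.

Fix $k$. For $j\in O_k$ and $i<m$, let $\tau_i(j)$ be the least $e$ with $j_i\in I_e(k_i)$. The map $\tau:O_k\to\{0,\dots,L\}^{m-1}$ is nondecreasing. Each of the $T$ columns $C_e=\{j\in O_k:\tau(j)=e\}$ is either empty or equal to

$$\prod_{i<m}I_{e_i}(k_i)^+\times\{j_m\ge k_m\}.$$

Define the upper set

$$U=\{j\in O_k:\ \tau(s)\le\tau(j)\text{ and }s_m\le j_m\text{ for some sample point }s\in O_k\}.$$

If $\tau(s)\le e$, then $I_{e_i}(k_i)=I_{e_i}(s_i)$ for $i<m$. Hence $U\cap C_e$ is either empty or equal to

$$\prod_{i<m}I_{e_i}(s_i)^+\times\{j_m\ge s_m\}$$

for a sample point $s$. This set depends on $(s,e)$ and not on $k$. We let $\mathcal F$ be the span of the indicators of these $rT$ sets.

The set $O_k\setminus U$ contains no sample point. It meets each column in an initial segment with respect to $j_m$. For nonnegative integers $\mathbf n=(n_e)$, let $A(k,\mathbf n)$ be the union over $e$ of the shortest initial segments of $C_e$ having mass at least $n_e/r$, when these exist. This deterministic set avoids the sample with probability at most $\exp(-|\mathbf n|)$, where $|\mathbf n|=\sum_en_e$.

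Put $Y=2(mL+T)$. The probability that some $A(k,\mathbf n)$ with $|\mathbf n|\ge Y$ avoids the sample is at most

$$2^{mL}\exp(-Y/2)\big(1-\exp(-1/2)\big)^{-T}<1.$$

Fix a sample for which this does not happen. For any $k$, take $n_e=\lfloor r\nu(C_e\setminus U)\rfloor$. Then $A(k,\mathbf n)\subset O_k\setminus U$, so $|\mathbf n|<Y$. Thus $r\nu(O_k\setminus U)\le Y+T\le(2m+3)T$. □

**Theorem 4** *Let $\mathcal A$ be an $m$-chain family on $Z$, let $\ell\in\mathcal V'$ be positive, and let $N\ge2$. There is a space $W\subset\mathcal V$ with $\dim W\le N$ such that*

$$\sup_{\alpha\in\mathcal A}\ \inf_{w\in W}\|u(\alpha)-w\|_\alpha\le C_m\frac{(\log N)^{m-1}}{\sqrt N}\,\|\ell\|_{\mathcal V'}, \tag{9}$$

*where $C_m$ depends only on $m$.*

**Proof.** Suppose $\|\ell\|_{\mathcal V'}=1$. Partition $[0,1]$ into $N$ intervals of length $1/N$, and divide each chain $\mathcal C_i$ into classes according to the interval that contains $E(\gamma)$. Since $E$ is nonincreasing, the classes are totally ordered.

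Let $\bar\gamma$ be the essential supremum of the class of $\gamma$. It is the limit of a nondecreasing sequence in that class. Hence $\gamma\le\bar\gamma$ and, by Lemma 1(ii), $E(\gamma)-E(\bar\gamma)\le1/N$.

For $\alpha=\sum_i\gamma^i$ put $\bar\alpha=\sum_i\bar\gamma^i$. Apply Lemma 2(i) on $\{0,1,2\}^m$ to the functions $0\le\gamma^i\le\bar\gamma^i$. Together with Lemma 1(i), it gives

$$\|u(\alpha)-u(\bar\alpha)\|_\alpha^2\le E(\alpha)-E(\bar\alpha)\le\sum_i\nu\{j:j_i=1\}=\sum_i\big(E(\gamma^i)-E(\bar\gamma^i)\big)\le\frac mN. \tag{10}$$

If $m=1$, the at most $N$ functions $u(\bar\alpha)$ span the required space.

Let $m\ge2$, $L=\lceil\log_2N\rceil$ and $T=(L+1)^{m-1}$. If $N<T$, then $W=\{0\}$ suffices. Otherwise, list the suprema of the classes of each chain in increasing order, repeating the last one to obtain $2^L$ functions. Lemma 2 gives functions $z_j$ and a measure $\nu$ of mass at most one. Lemma 3 with $r=\lfloor N/T\rfloor$ gives a space $\mathcal F$. Put

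$$W=\Big\{\sum_jf(j)z_j:\ f\in\mathcal F\Big\}.$$

Every $\bar\alpha$ is one of the $\alpha_k$. By (7) there is $w\in W$ with

$$\|u(\bar\alpha)-w\|_\alpha^2\le\|u(\bar\alpha)-w\|_{\bar\alpha}^2\le2(2m+3)T^2/N.$$

This and (10) prove (9). □

**Remark 1.** For $m\ge2$, monotonicity of the quadratic forms alone gives no uniform rate. Let $f,e_1,\dots,e_P$ be an orthonormal basis of a Euclidean space. Let $A_l$ and $B_l$ be the spans of the vectors $f+e_j$ with $j\ge l$ and with $j\le l$, respectively. Minimize

$$|v|^2+\alpha_1\sum_lR^{-l}\operatorname{dist}(v,A_l)^2+\alpha_2\sum_lR^{l}\operatorname{dist}(v,B_l)^2-2f\cdot v$$

with $(\alpha_1,\alpha_2)=(R^{k+1/2},R^{-k+1/2})$. As $R\to\infty$, the minimizer tends to the projection $(f+e_k)/2$ of $f$ on $A_k\cap B_k$. For $P=2N$, the $N$-width of these vectors is bounded below independently of $N$.

## III. Construction of the Discrete Spaces

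We fix an $m$-chain family $\mathcal A$ on $\Gamma$. In this section $C$ and $c$ depend only on $\Omega$ and $m$, and (1) is not needed. For $0<t\le1$ put

$$\|v\|_t^2=\|\nabla v\|_{L^2}^2+t^{-2}\|v\|_{L^2}^2,\qquad\|v\|_{\alpha,t}^2=\|v\|_t^2+\int_\Gamma\alpha v^2.$$

The first norm is used both on $\Omega$ and on $\mathbb R^n$. Stein's extension $v\mapsto\tilde v$ is bounded in $L^2$ and in $H^1$ [17, Ch. VI]. With the trace inequality [11, Theorem 1.5.1.10], we have

$$\|\tilde v\|_t\le C\|v\|_t,\qquad\|v\|_{L^2(\Gamma)}^2\le C\|v\|_H\|v\|_V\le Ct\|v\|_t^2. \tag{11}$$

We use a class of sources that is stable under localization. Let $\sigma_0=\mathbf 1_{\Gamma_2}$, and let $\sigma_1,\dots,\sigma_n$ be the components of the outer unit normal. A *datum* is $F=(f,\psi_0,\dots,\psi_n)\in H\times H^1(\mathbb R^n)^{n+1}$. We put

$$\ell_F(v)=\int_\Omega fv+\sum_{r=0}^n\int_\Gamma\sigma_r\psi_rv,\qquad|F|_t^2=t^2\Big(\|f\|_H^2+\sum_r\|\psi_r\|_t^2\Big).$$

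By (11),

$$|\ell_F(v)|\le C|F|_t\|v\|_t. \tag{12}$$

We say that $F$ is a datum for $u\in V_\alpha$ if $a_\alpha(u,v)=\ell_F(v)$ for all $v\in V_\alpha$, and we define

$$[u]_{\alpha,t}=\|u\|_{\alpha,t}+\inf\{|F|_t:\ F\text{ is a datum for }u\}.$$

A *$t$-cutoff* is a smooth function $\chi$ with $|\nabla^j\chi|\le Ct^{-j}$ for $j=0,1,2$. For each scale $s$ we fix a partition of unity by nonnegative $s$-cutoffs $\eta_y\in C_c^\infty(B(y,s))$, $y\in(s/\sqrt n)\mathbb Z^n$.

**Lemma 5** *If $F$ is a datum for $u$ and $\chi$ is a $t$-cutoff, then*

$$\big(\chi f-2\nabla\chi\cdot\nabla u-u\Delta\chi,\ \ \chi\psi_0,\ \ (\chi\psi_r+\tilde u\,\partial_r\chi)_{1\le r\le n}\big) \tag{13}$$

*is a datum for $\chi u$. If $\chi_y$ are $t$-cutoffs whose supports have overlap at most $C$, then*

$$\sum_y[\chi_yu]_{\alpha,t}^2\le C[u]_{\alpha,t}^2. \tag{14}$$

**Proof.** We have

$$a_\alpha(\chi u,v)=a_\alpha(u,\chi v)+\int_\Omega u\nabla\chi\cdot\nabla v-\int_\Omega v\nabla\chi\cdot\nabla u.$$

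Integration by parts in the middle term gives (13). The product rule, the bounded overlap and (11) give (14). □

Let $R_{\alpha,t}\ell\in V_\alpha$ be the solution $u$ of $a_\alpha(u,v)+t^{-2}(u,v)_H=\ell(v)$ for all $v\in V_\alpha$.

The next lemma splits a local solution into responses to finitely many positive sources and a small solution at a finer scale. The orthogonal splitting by local averages in its proof comes from numerical homogenization [13].

**Lemma 6** *Let $x\in\mathbb R^n$, $0<t\le1$, $0<\theta\le1/2$ and $s=\theta t$. Let $\chi\in C_c^\infty(B(x,2t))$ be a $t$-cutoff equal to one on $B(x,t)$. There are at most $C_\theta$ positive functionals $\ell_i$, independent of $\alpha$, with $|\ell_i(v)|\le C_\theta\|v\|_t$ and the following property. If $u$ vanishes outside $B(x,t)$ and $[u]_{\alpha,t}\le1$, then*

$$u=\chi\sum_ic_iR_{\alpha,t}\ell_i+\chi u',\qquad|c_i|\le C,\qquad[\chi u']_{\alpha,s}\le C\theta. \tag{15}$$

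*Here $C$ does not depend on $\theta$, and $C_\theta$ depends only on $\Omega$ and $\theta$.*

**Proof.** Write $R=R_{\alpha,t}$. Since $u=\chi u$, Lemma 5 gives a datum for $u$ supported in $B(x,2t)$. Adding $t^{-2}u$ to its first component, we obtain $u=R\ell_F$ with $|F|_t\le C$ and $F$ supported in $B(x,2t)$.

(i) Let $\psi_y$ be the mean of $\psi$ on $B(y,s)$, and let $\mathcal I\psi=\sum_y\psi_y\eta_y$. Poincaré's inequality gives $\|\psi-\mathcal I\psi\|_s\le C\|\nabla\psi\|_{L^2}$. Put

$$F_1=(0,\mathcal I\psi_0,\dots,\mathcal I\psi_n),\qquad F_2=F-F_1.$$

Then $F_2$ is supported in $B(x,3t)$ and $|F_2|_s\le C\theta$.

(ii) By the interior cone condition there are disjoint balls $B_j\subset\Omega$ of radius $cs$ such that every point of $\Omega$ is within distance $s$ of a centre. We keep the balls with centres in $B(x,5t)$. Suppose that $v\in V$ has mean zero on each of them. Poincaré's inequality for $\tilde v$ on the concentric balls of radius $s$ gives

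$$\|v\|_{L^2(\Omega\cap B(x,4t))}\le Cs\|v\|_t. \tag{16}$$

Choose $f_3=\sum_jb_j\mathbf 1_{B_j}$ so that $Rf_3$ is the orthogonal projection of $R\ell_{F_2}$ on the span of the $R\mathbf 1_{B_j}$, for the norm $\|\cdot\|_{\alpha,t}$. Then $u'=R(\ell_{F_2}-f_3)$ has mean zero on each $B_j$.

Let $\chi'$ be a $t$-cutoff equal to one on $B(x,3t)$ and supported in $B(x,4t)$. By (12) and (16),

$$\|u'\|_{\alpha,t}^2=\ell_{F_2}(u')=\ell_{F_2}(\chi'u')\le C\theta\|\chi'u'\|_s\le C\theta\|u'\|_t.$$

Hence $\|u'\|_{\alpha,t}\le C\theta$. Using (16) again, $\|\chi u'\|_{\alpha,s}\le C\theta$.

(iii) Let $\varphi=\sum_jb_j\varphi_j$, where $\varphi_j\in C_c^\infty(B_j)$ is a rescaled fixed bump of mean one. Then $\|\varphi\|_s\le Cs^{-1}\|f_3\|_H$, and

$$\|f_3\|_H^2=(f_3,\varphi)_H=\ell_{F_2}(\varphi)-a_\alpha(u',\varphi)-t^{-2}(u',\varphi)_H\le C\theta\|\varphi\|_s.$$

Thus $s\|f_3\|_H\le C\theta$. Consequently $F'=F_2-(f_3+t^{-2}u',0,\dots,0)$ is a datum for $u'$ with $|F'|_s\le C\theta$. In the corresponding datum (13) for $\chi u'$, the terms containing derivatives of $\chi$ have $|\cdot|_s$-norm at most $C\|u'\|_t$, by (11). This proves $[\chi u']_{\alpha,s}\le C\theta$.

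(iv) We have $u=\chi R(\ell_{F_1}+f_3)+\chi u'$. The functional $\ell_{F_1}+f_3$ is a combination of the at most $C\theta^{-n}$ positive functionals

$$v\mapsto s^{-1-n/2}\int_{B_j}v,\qquad v\mapsto s^{-n/2}\int_\Gamma\sigma_r^\pm\eta_yv\quad(y\in B(x,3t)).$$

Each of them is bounded by $C\|v\|_s\le C\theta^{-1}\|v\|_t$. The coefficients are bounded by $Cs\|f_3\|_H$ and by $C\|\psi_r\|_{L^2}$, respectively, and hence by $C$. □

**Theorem 7** *For $0<h<1$ there is a space $X_h\subset V$ with $\dim X_h\le C\Phi(h)$ such that*

$$\inf_{w\in X_h\cap V_\alpha}\|u-w\|_{\alpha,1}\le h\,[u]_{\alpha,1},\qquad\forall\alpha\in\mathcal A,\ \forall u\in V_\alpha. \tag{17}$$

**Proof.** Let $D(\varepsilon)\in\mathbb N_0\cup\{\infty\}$ be the least number with the following property. For all $x\in\mathbb R^n$ and $0<t\le1$ there is a space $W\subset V$ of dimension at most $D(\varepsilon)$ such that

$$\inf_{w\in W}\|u-w\|_{\alpha,t}\le\varepsilon[u]_{\alpha,t}$$

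for all $\alpha\in\mathcal A$ and all $u\in V_\alpha$ vanishing outside $B(x,t)$.

Clearly $D(\varepsilon)=0$ for $\varepsilon\ge1$. After multiplication by a cutoff, the elements of $W$ may be supposed to vanish outside $B(x,2t)$, at the price of a factor $C$ in the error.

Let $\varepsilon<1$ and $[u]_{\alpha,t}\le1$, with $u$ vanishing outside $B(x,t)$. We use (15), put $v=\chi u'$, and split $v$ by the partition of unity at scale $s=\theta t$. Let $Y$ be the set of $y$ for which $\overline B(y,s)$ meets both $\Gamma$ and $B(x,2t)$. Since $\Gamma$ is Lipschitz, $\#Y\le C_2\theta^{1-n}$. We approximate three parts of $u$, each within $\varepsilon/3$.

(i) *The positive sources.* Apply Theorem 4 to each $\ell_i$, taking for $\mathfrak a$ the scalar product of $\|\cdot\|_t$, and multiply the resulting spaces by $\chi$. The first term of (15) is then approximated by a space of dimension at most

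$$C_\theta\,\varepsilon^{-2}\log^{2m-2}(2+1/\varepsilon)\le C_\theta\Phi(\varepsilon),$$

where $C_\theta$ may now also depend on $m$.

(ii) *The interior part.* The function $v_0=\sum_{y\notin Y}\eta_yv$ belongs to $H^1_0(\omega)$, where $\omega=\Omega\cap B(x,2t)$. Lemma 5 gives $[v_0]_{\alpha,s}\le C\theta$, so $\|\Delta v_0\|_H\le C\theta/s=C/t$. By comparison with a cube, the $N$-th Dirichlet eigenvalue of $\omega$ is at least $cN^{2/n}t^{-2}$. On $H^1_0(\omega)$ we have $\|\cdot\|_{\alpha,t}\le C\|\nabla\cdot\|_{L^2}$. Hence the first $C\varepsilon^{-n}$ Dirichlet eigenfunctions suffice.

(iii) *The boundary part.* For $y\in Y$ use the space associated with $(y,s)$ and an accuracy $\varepsilon'$. It approximates $\eta_yv$ with an error $e_y$ supported in $B(y,2s)$. By bounded overlap and (14),

$$\Big\|\sum_{y\in Y}e_y\Big\|_{\alpha,t}^2\le C\sum_{y\in Y}\|e_y\|_{\alpha,s}^2\le C\varepsilon'^2\sum_{y\in Y}[\eta_yv]_{\alpha,s}^2\le C\varepsilon'^2\theta^2.$$

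We may therefore take $\varepsilon'=\varepsilon/(C_1\theta)$.

None of these spaces depends on $\alpha$ or on $u$. We have proved that

$$D(\varepsilon)\le C_\theta\Phi(\varepsilon)+C_2\theta^{1-n}D\Big(\frac\varepsilon{C_1\theta}\Big),\qquad0<\varepsilon<1,$$

with $C_1,C_2$ independent of $\theta$. Fix $\theta$ so that $C_1\theta\le1/2$ and $C_2C_1^n\theta\le1/2$. Since $\Phi(a\varepsilon)\le a^{-n}\Phi(\varepsilon)$ for $a\ge1$, induction over the ranges $\varepsilon\ge2^{-k}$ gives $D(\varepsilon)\le2C_\theta\Phi(\varepsilon)$.

Finally, split an arbitrary $u$ by the partition of unity at scale one. Only $C$ pieces are nonzero. The sum of their spaces with $\varepsilon=ch$ satisfies (17), by (14). □

Enlarging $X_h$ preserves (17). On a polyhedron, $X_h$ may therefore be chosen to contain the Lagrange space of a quasi-uniform mesh of size $h$.

## IV. Uniform Convergence of the Discrete Problems when $h\to0$

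**Theorem 8** *Let $X_h$ satisfy (17). Then (5) holds for every $\alpha\in\mathcal A$ satisfying (1), every $M>0$, and all $g,z_d\in H$, $b\in\mathbb R$, with $C=C(\Omega,\lambda,M)$.*

**Proof.** Replacing $z_d$ by $z_d-b$, we may suppose $b=0$. We omit $\alpha$ from the notation for the solutions. Let $S:V'\to V_\alpha$ be the solution operator of $a_\alpha$, and let $\Pi$ be the $a_\alpha$-orthogonal projection on $X_h\cap V_\alpha$. Write $\|v\|_a^2=a_\alpha(v,v)$.

For $\ell=(f,\cdot)_H+(\psi,\cdot)_Q$, with $f\in H$ and $\psi\in V$, conditions (1) and (17) give

$$\|(I-\Pi)S\ell\|_a\le Ch(\|f\|_H+\|\psi\|_V). \tag{18}$$

Comparison with the zero control, followed by (2), bounds the $V$-norms of $u,p,u_h,p_h$ by $Cd$. Since $q=p|_{\Gamma_2}/M$, estimate (18) applies to $u$ and to $p$. Thus $e_u=u-\Pi u$ and $e_p=p-\Pi p$ satisfy $\|e\|_a\le Cdh$. For both of them $\ell(e)=a_\alpha((I-\Pi)S\ell,e)$. By (18) and (11),

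$$\|e\|_H\le Cdh^2,\qquad|(e,\psi)_Q|\le Cdh^2\|\psi\|_V,\qquad\|e\|_Q\le Cdh^{3/2}. \tag{19}$$

The functions $\xi=u_h-\Pi u$ and $\zeta=p_h-\Pi p$ satisfy

$$a_\alpha(\xi,v)=\frac1M(e_p-\zeta,v)_Q,\qquad a_\alpha(\zeta,v)=(\xi-e_u,v)_H,\qquad\forall v\in X_h\cap V_\alpha.$$

The second equation gives $\|\zeta\|_a\le C(\|\xi\|_H+dh^2)$. Testing the first with $\zeta$ and the second with $\xi$, we obtain

$$\|\xi\|_H^2+\frac1M\|\zeta\|_Q^2=(e_u,\xi)_H+\frac1M(e_p,\zeta)_Q\le Cdh^2(\|\xi\|_H+dh^2).$$

Hence $\|\xi\|_H+\|\zeta\|_a\le Cdh^2$. The first equation then gives $\|\xi\|_a\le Cdh^2$. With (19), this proves the estimates for the states and the control.

Finally,

$$2(J_{h\alpha}-J_\alpha)=(u_h-u,u_h+u-2z_d)_H+\frac1M(\zeta-e_p,p_h+p)_Q.$$

By (19) and the bounds just proved, the right side is at most $Cd^2h^2$ in absolute value. □

## V. Convergence when $\alpha\to\infty$ and the Commutative Diagram

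Let $S^X_\alpha:V'\to X\cap V_\alpha$ be the solution operator of $a_\alpha$ on $X\cap V_\alpha$. The following lemma is the usual penalty argument, as in [10, 18].

**Lemma 9** *Let $X\subset V$ be a closed subspace. Let the coefficients $\alpha^l$ be constant on each set of a fixed finite measurable partition of $\Gamma$ and satisfy (1) with a common $\lambda$. Suppose that their values converge in $[0,\infty]$ to those of $\alpha$. Then $S^X_{\alpha^l}\ell\to S^X_\alpha\ell$ in $V$ for every $\ell\in V'$.*

**Proof.** The functions $u^l=S^X_{\alpha^l}\ell$ have bounded energies $a_{\alpha^l}(u^l,u^l)$. Therefore every weak cluster point lies in $X\cap V_\alpha$. For large $l$ we have $V_\alpha\subset V_{\alpha^l}$. Passing to the limit with test functions in $X\cap V_\alpha$ identifies the cluster point as $u=S^X_\alpha\ell$. Then

$$\lambda\|u^l-u\|_V^2\le\ell(u^l)-2\ell(u)+a_{\alpha^l}(u,u)\to0.\qquad\square$$

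**Theorem 10** *For the family (4) and the spaces of Theorem 7, the optimal controls, states, adjoint states and costs converge in $Q\times V\times V\times\mathbb R$ along all four arrows of the diagram. Moreover, $(P_{h\alpha})\to(P)$ whenever $h\to0$ and $\min_i\alpha_i\to\infty$, with no relation imposed between the parameters.*

**Proof.** The vertical arrows follow from Theorem 8.

Let $X=V$ or $X=X_h$, and define $T_\alpha:Q\to H$ by $T_\alpha q=S^X_\alpha\big((q,\cdot)_Q\big)$. The map $Q\to V'$ is compact, so Lemma 9 implies that $T_\alpha$ converges in operator norm as $\min_i\alpha_i\to\infty$. The optimal control is

$$(M+T_\alpha^*T_\alpha)^{-1}T_\alpha^*(S^X_\alpha g+b-z_d),$$

and hence it converges in $Q$. Lemma 9 then gives the convergence of the states and of the cost. This proves the horizontal arrows.

The last assertion follows from the upper horizontal arrow and the uniformity of (5). □

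**Remark 2.** With Lagrange elements alone the diagram can fail. Let $\Omega$ be a polyhedron and let $(x_i)$ be dense in $\Gamma$. Points have zero capacity, so there are $0\le w_i\in V$, equal to one on balls $B_i$ centred at $x_i$, with $\sum_i\|w_i\|_V$ as small as we wish. Put $\Gamma_1=\Gamma\cap\bigcup_iB_i$. The function $(1-\sum_iw_i)^+$ has a nonzero trace that vanishes on $\Gamma_1$. Let $v>0$ be the harmonic function with this trace.

Take $g=1$ and $b=0$, and let $z_d$ be the state of $(P)$ for $q=0$, which is then the optimal state. It does not belong to $H^1_0(\Omega)$, since otherwise testing with $v$ would give $0=\int_\Omega v$. But a continuous function that vanishes almost everywhere on $\Gamma_1$ vanishes on $\Gamma$. Hence the Lagrange states of $(P_h)$ lie in $H^1_0(\Omega)$ and do not converge to the state of $(P)$.

## VI. Optimality of the Dimension

We give $G=\{1,\dots,P\}^m$ the uniform probability measure, and again write $O_k=\{j\in G:j\ge k\}$.

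**Lemma 11** *Given $N$, the following holds for all large $P$. If $0\le N'\le N$ and $\mathcal F\subset L^2(G)$ has dimension at most $N'+1$, then*

$$P^{-m}\sum_{k\in G}\operatorname{dist}(\mathbf 1_{O_k},\mathcal F)^2\ge c_m\frac{\log^{2m-2}(N'+2)}{N'+1}.$$

**Proof.** The $P\times P$ triangular matrix of ones has singular values

$$\Big(2\sin\frac{(2i-1)\pi}{4P+2}\Big)^{-1}\ge\frac P{\pi i},\qquad1\le i\le P.$$

The matrix $(\mathbf 1_{O_k}(j))$ is its $m$-th tensor power. For $Y\ge2$, at least $cY\log^{m-1}Y$ tuples of positive integers satisfy $i_1\cdots i_m\le Y$. Take $Y=C(N'+2)/\log^{m-1}(N'+2)$ with $C$ large, and $P\ge Y$. Then at least $2(N'+1)$ singular values of the tensor power are not smaller than $P^m/(\pi^mY)$. By the Eckart–Young theorem, the mean square distance is at least $(N'+1)/(\pi^mY)^2$. □

We say that $\Gamma$ *contains a flat piece* if $\Omega$ coincides with a half-space near some boundary point. The next proof uses small discs at the critical capacity scale of Cioranescu and Murat [7].

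**Theorem 12** *Suppose that $\Gamma$ contains a flat piece. There are $c=c(\Omega,m)>0$ and a set $\Gamma_0\subset\Gamma$ of positive measure with the following properties. In both statements $\alpha$ ranges over the family (4) with finite $\alpha_i$.*

*(i) For every $N\ge2$ there are portions $\Gamma_{1,1}\supset\Gamma_0,\ \Gamma_{1,2},\dots,\Gamma_{1,m}$ such that every space $W\subset V$ of dimension at most $N$ satisfies*

$$\sup_\alpha\operatorname{dist}_V(S^V_\alpha1,W)\ge cN^{-1/2}(\log N)^{m-1}.$$

*(ii) Let $m=1$. For every $N$ and every small $h>0$ there is a portion $\Gamma_1\supset\Gamma_0$ such that every space $W\subset V$ spanned by $N$ functions with supports of diameter at most $h$ satisfies*

$$\sup_\alpha\operatorname{dist}_V(S^V_\alpha1,W)\ge c(1+Nh^{n-1})^{-1/2}.$$

**Proof.** Take disjoint closed $(n-1)$-dimensional cubes $\Sigma$ and $\Gamma_0$ inside the flat piece. Choose $P$ as in Lemma 11.

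*Step 1: reduction to Dirichlet sets.* Let $K_j\subset\Sigma$, $j\in G$, be disjoint finite unions of discs. Let $u_k$ solve $-\Delta u_k=1$, with zero Dirichlet condition on $\Gamma_0\cup\bigcup_{j\notin O_k}K_j$ and zero Neumann condition elsewhere. We claim that, for suitable portions, every $u_k$ is as close as we wish in $V$ to a state $S^V_\alpha1$.

For $R>1$ put

$$\varrho_i=\frac1m\sum_jR^{-j_i}\mathbf 1_{K_j},\qquad\alpha_i=R^{k_i-1/2}.$$

As $R\to\infty$, the coefficient $\alpha_1\mathbf 1_{\Gamma_0}+\sum_i\alpha_i\varrho_i$ tends to $\infty$ on $\Gamma_0$ and on $K_j$ for $j\notin O_k$. It tends to zero elsewhere. By Lemma 9 the corresponding solution tends to $u_k$.

Now fix a large $R$. Since $\sum_i\varrho_i\le1$, there are $m$ disjoint unions of thin strips whose indicators converge weakly-$*$ to $\varrho_1,\dots,\varrho_m$. We take them as portions and add $\Gamma_0$ to the first. The trace $V\to L^2(\Gamma)$ is compact, so the boundary forms converge in norm. Hence the finitely many solutions converge in $V$, which proves the claim.

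It remains to choose the $K_j$ so that the two lower bounds hold for the family $(u_k)$.

*Step 2: the discs.* Divide $\Sigma$ into $\mathcal N$ cells of side $\delta$, and put $\rho=\delta/(4P^m)$. In each cell place $P^m$ points $x$, one of each type $j\in G$, so that the half-balls $B^+(x,2\rho)\subset\Omega$ are disjoint and lie over that cell. Let $K_j$ be the union of the discs of radius $r$ centred at the points of type $j$. The radius is determined by

$$P^m\mathcal N\operatorname{cap}=\kappa,\qquad\operatorname{cap}=\begin{cases}r^{n-2},&n\ge3,\\1/\log(\rho/r),&n=2.\end{cases}$$

Here $\kappa>0$ is a small constant depending only on $\Omega$. We let $\delta\to0$ with $N,h,P$ fixed, and then $r/\rho\to0$.

Let $u^\circ$ and $u_*$ be the solutions in which none, respectively all, of the discs carry the Dirichlet condition. Lemma 2(i) gives $u_k\ge u_*$. By even reflection and the strong maximum principle, $u^\circ$ is smooth near $\Sigma$ and $u^\circ\ge2c_0>0$ on $\Sigma$.

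Radial cutoffs, logarithmic if $n=2$, give a function $0\le w\le1$ which equals one on the discs, is supported in the half-balls, and satisfies $\|\nabla w\|_{L^2}^2\le C\kappa$. Since $u_*$ is the energy projection of $u^\circ$, comparison with $(1-w)u^\circ$ yields, for small $\delta$,

$$\|u^\circ-u_*\|_{L^2(\Sigma)}^2\le C\kappa. \tag{20}$$

Call a subcube $\Sigma'\subset\Sigma$, made of cells, *good* if the mean of $u_*$ on it is at least $c_0$. By (20), any disjoint family of subcubes that are not good has total measure at most $C\kappa/c_0^2$.

*Step 3: a local lower bound.* Let $\Sigma'$ be good, with side independent of $\delta$. Let $\omega'\subset\Omega$ be the slab of height $\delta$ over it. Define $\Lambda v\in L^2(G)$ by

$$(\Lambda v)_j=\frac1{|K_j\cap\Sigma'|}\int_{K_j\cap\Sigma'}\Big(\frac1{|B^+(y,\rho)|}\int_{B^+(y,\rho)}v-v(y)\Big)\,dy.$$

For one disc with centre $x$, the square of the corresponding average is at most $C\operatorname{cap}^{-1}\int_{B^+(x,2\rho)}|\nabla v|^2$. This follows from the trace inequality at radius $r$, Poincaré's inequality on the dyadic half-annuli between $r$ and $2\rho$, and the Cauchy–Schwarz inequality. Averaging over the discs and the types gives

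$$\|\Lambda v\|_{L^2(G)}^2\le\frac C{\kappa|\Sigma'|}\int_{\omega'}|\nabla v|^2. \tag{21}$$

If $j\in O_k$, the even reflection of $u_k$ solves $-\Delta u_k=1$ in the balls of type $j$. The mean value property gives $(\Lambda u_k)_j=O(\rho^2)$.

If $j\notin O_k$, then $u_k=0$ on $K_j$. The trace and Poincaré inequalities on the cubes over the cells give $(\Lambda u_k)_j=b_k+O(\delta^{1/2})$, where $b_k\ge c_0$ is the mean of $u_k$ on $\Sigma'$. The implied constant depends on $P$ and $|\Sigma'|$, which are fixed. Thus

$$\Lambda u_k=b_k(1-\mathbf 1_{O_k})+o(1).$$

Suppose that the restrictions of the elements of $W$ to $\omega'$ form a space of dimension $N'\le N$. For any $w_k\in W$, the vectors $1-\Lambda w_k/b_k$ lie in a space of dimension at most $N'+1$. Lemma 11 and (21) show that, for $\delta$ small independently of $W$,

$$P^{-m}\sum_k\int_{\omega'}|\nabla(u_k-w_k)|^2\ge c\,|\Sigma'|\,\frac{\log^{2m-2}(N'+2)}{N'+1}. \tag{22}$$

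The same holds with any upper bound $N'\le N$ for that dimension.

*Step 4: conclusion.* For small $\kappa$ the cube $\Sigma$ is good, and (22) with $N'=N$ proves (i).

For (ii), divide $\Sigma$ into subcubes of side between $h$ and $2h$, and select every third one in each direction. Let $\delta$ divide their side. For small $\kappa$, at least half of the selected subcubes are good, so their number $B$ is comparable to $h^{1-n}$. The support of each generator of $W$ meets at most one of their slabs. The local dimensions therefore satisfy $\sum N'\le N$. Summing (22) and using the Cauchy–Schwarz inequality, we find that the mean square error is at least

$$ch^{n-1}\sum\frac1{N'+1}\ge ch^{n-1}\frac{B^2}{N+B}\ge\frac c{1+Nh^{n-1}}.\qquad\square$$

In particular, the order in Theorem 4 is sharp for every $m$.

**Corollary 13** *Suppose that $\Gamma$ contains a flat piece, and fix $C_0>0$. There is $c=c(\Omega,m,C_0)>0$ such that, for every small $h$:*

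*(i) there is a family (4), with $\Gamma_1\supset\Gamma_0$, for which every space $X_h$ giving $\|u_{h\alpha}-u_\alpha\|_V\le C_0dh$ for all $\alpha$ and all data has $\dim X_h\ge c\Phi(h)$;*

*(ii) there is a family (4), with $m=1$ and $\Gamma_1\supset\Gamma_0$, for which every such space that is spanned by functions with supports of diameter at most $h$ has $\dim X_h\ge ch^{-n-1}$.*

**Proof.** Take $b=0$ and $z_d=S^V_\alpha g$. The optimal control is zero and the optimal state is $S^V_\alpha g$. Hence

$$\operatorname{dist}_V(S^V_\alpha g,X_h)\le Ch\|g\|_H,\qquad\forall g\in H. \tag{23}$$

Let $N=\dim X_h$. Take $N+1$ disjoint rescaled bumps in $C_c^\infty(\Omega)$, of radius $c(N+1)^{-1/n}$. Some nonzero combination $u$ of them is $V$-orthogonal to $X_h$, and it satisfies $\|\Delta u\|_H\le C(N+1)^{1/n}\|u\|_V$. With $g=-\Delta u$, (23) gives $N\ge ch^{-n}$. This proves (i) for $n\ge3$.

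For $n=2$, take the portions of Theorem 12(i) for $N=\lfloor c\Phi(h)\rfloor$. If $c$ is small, no space of dimension at most $N$ satisfies (23) with $g=1$. Statement (ii) follows in the same way from Theorem 12(ii), with $N=\lfloor ch^{-n-1}\rfloor$. □

## Conclusions

On a Lipschitz domain, the continuous and discrete Neumann boundary optimal control problems form a commutative diagram with uniform error estimates for arbitrary measurable portions, once the Galerkin space is suitably chosen. The space does not depend on the values of the $m$ heat transfer coefficients, on the data or on $M$. Its dimension is $O(h^{-n})$ for $n\ge3$ and $O(h^{-2}|\log h|^{2m-2})$ for $n=2$. When the boundary contains a flat piece, these orders are optimal in the worst case over the portions, and bases with supports of diameter at most $h$ cannot attain them.
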